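# Tails of the Least-Squares Hawkes Estimator: The Exact Gaussian Range and the Transition to Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares (LS) with a prescribed causal basis identifies a Hawkes process in closed form, and the estimator is asymptotically normal even when the basis is wrong. This paper determines how far into the tails that approximation holds and what replaces it. For general kernels, with or without misspecification, we prove large deviation principles at every error scale between $T^{-1/2}$ and $1$, where $T$ is the observation time. The Gaussian exponent is correct up to a critical multiple of $T^{1/6}$ standard errors. There the most likely cause of an error switches abruptly to a burst of events, whose shape solves a variational problem. Errors of fixed size have probability $e^{-\Theta(\sqrt T)}$ for every basis. For the exponential kernel we find all constants explicitly. Under correct specification, a closed-form reweighting restores Gaussian tail bounds.

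**Keywords:** System identification, Hawkes processes, least squares, large deviations.

## 1 Introduction

Hawkes processes model event streams in which each event raises the rate of later ones. Decisions based on a fitted model often concern rare errors. An alarm for near-critical dynamics, for example, is only as reliable as the upper tail of the estimated branching ratio.

If the impulse response is expanded in a prescribed basis, LS identification reduces to one linear system [2,3]. Rong and Nair [1] proved that its solution converges to a pseudo-true parameter and obeys a central limit theorem (CLT), also under misspecification. Poignard and Potiron [4] give a CLT for a discretised version, and Davis and Kresin [5] compare LS with other estimating equations through their variances. The concentration inequalities in [2,3,5] give upper bounds on error probabilities.

Exact exponents are known for event counts and the empirical process [6,7,8], and in large-population limits [9,10]. These results do not cover LS, whose Gram matrix is quadratic in the data and has no exponential moments. The autoregressive analogy is also misleading: for Gaussian autoregressions, errors of fixed size are exponentially unlikely in $T$ [11].

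We therefore ask three questions. (1) Up to what error size does the CLT of [1] predict the right exponent? (2) What do the data look like when it does not? (3) How likely is an error of fixed size?

To our knowledge, this paper gives the first answers. For a linear combination $u^\top\hat\theta$ of the estimates and $T^{-1/2}\ll\epsilon\ll1$, we show that

$$-\log\Pr[u^\top(\hat\theta-\theta_*)\ge\epsilon]\sim\min_{0\le z\le\epsilon}\Big\{\frac{T(\epsilon-z)^2}{2\sigma_u^2}+\sqrt{\frac{Tz}{\gamma_u}}\Big\},\tag{1.1}$$

whenever the two constants are positive. Here $\sigma_u^2$ is the CLT variance, and $\gamma_u$ measures the largest error that a burst of unit cost can cause. The formula follows from a joint principle for all entries of the normal equations. We assume no Markov property, compact memory or correct specification.

A competition of the form (1.1) goes back to Nagaev's work on independent stretched-exponential summands [12]. Related anomalous scaling is known for additive functionals of one-dimensional diffusions [13,14,15]. Our proof uses a martingale–coboundary decomposition in the manner of Gordin [16], with the kernel that appears in [1]. It extracts bursts by compactness modulo translations, as in Mukherjee and Varadhan [17].

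Section 2 collects standard tools, and Section 3 gives the model and key lemmas. Section 4 proves the general principle. Section 5 answers the three questions, and Section 6 solves the exponential case. Section 7 concludes. Longer proofs are in the appendices.

## 2 Preliminaries

Let $v=v_T\to\infty$. A family $Z_T$ satisfies a *large deviation principle* (LDP) with speed $v$ and rate $J$ if $J$ has compact level sets and, for Borel sets $A$,

$$-\inf_{A^\circ}J\le\liminf v^{-1}\log\Pr[Z_T\in A]\le\limsup v^{-1}\log\Pr[Z_T\in A]\le-\inf_{\bar A}J .$$

Events are *negligible* if $v^{-1}\log\Pr\to-\infty$. Convergence is *superexponential* if every fixed deviation is negligible. We use the Gärtner–Ellis theorem, exponential equivalence and the contraction principle from [18]. For a covariance matrix $\Xi$, set $\mathcal G_\Xi(z)=\sup_y\{y^\top z-\frac12y^\top\Xi y\}$.

Kernels vanish on $(-\infty,0)$. We write $k\star dN_t=\int_{(-\infty,t)}k(t-u)dN_u$, and $\bar k$ for the Laplace transform. Constants $C$ may change from line to line and do not depend on $T$.

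We use four standard facts. In the first two, $N$ has intensity $\lambda$, $dM=dN-\lambda\,dt$, and $F$ is bounded, predictable and zero outside a fixed compact interval.

**(F1)** The variable $\exp(\int F\,dN-\int(e^F-1)\lambda\,dt)$ is the terminal value of a positive local martingale started at 1. Its mean is therefore at most 1 [19].

**(F2)** If $|F|\le\varrho$, then $\Pr[\,|\int F\,dM|>\sqrt{2Vx}+\varrho x,\ \int F^2\lambda\,dt\le V]\le2e^{-x}$ [20].

**(F3)** Let $\mathcal F$ be an integrable functional of a Poisson process with intensity $\mu$. If adding a point $x$ changes $\mathcal F$ by at most $h(x)$, then
$$\log \mathrm Ee^{s(\mathcal F-\mathrm E\mathcal F)}\le\int(e^{|s|h}-1-|s|h)\,d\mu .$$
This is the Herbst bound from the modified logarithmic Sobolev inequality of [21].

**(F4)** For a finite measure $n$ and $0\le m\in L^1$, the supremum of $\int f\,dn-\int(e^f-1)m\,dt$ over $f\in C_c(\mathbb R)$ is infinite unless $n\ll m\,dt$. In that case it equals $\int(n\log\frac nm-n+m)\,dt$, where $n$ also denotes the Lebesgue density.

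## 3 Hawkes Modelling and LS Identification

### 3.1 The Model and the Estimator

**A1 (Observation).** $N$ is the stationary Hawkes process with intensity $\lambda_0(t)=c_0+\phi_0\star dN_t$, where $c_0>0$, $\phi_0\ge0$ and $\Gamma=\int\phi_0\in(0,1)$. It is observed on $(0,T]$.

**A2 (Basis).** The entries of $q=[q_1,\dots,q_P]^\top$ are linearly independent probability densities on $[0,\infty)$, continuous almost everywhere.

**A3 (Decay).** For some $r>1$, we have $\phi_0,q_j\le Cw^2$, where $w(t)=(1+|t|)^{-r}$.

A3 is slightly stronger than the first-moment condition of [1]. It allows exponential, Erlang and histogram kernels, and power laws with finite mean.

Let $\Lambda=c_0/(1-\Gamma)$ and $dM=dN-\lambda_0dt$. The stationary regressor is $\xi(t)=[(q\star dN_t)^\top,1]^\top$. Its observed version $\tilde\xi$ uses only the events after time 0. For $B\subset(0,T]$ put

$$S(B)=\Big(\int_B\tilde\xi\tilde\xi^\top dt,\ \int_B\tilde\xi\,dN\Big),\qquad S_T=S((0,T]),$$

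regarded as one vector. Define $S^\circ(B)$ in the same way with $\xi$. Its mean per unit time is $\bar S=(G_*,g_*)=(\mathrm E\,\xi\xi^\top,\mathrm E\,\xi\lambda_0)$, and $G_*>0$ [1].

Let $\vartheta(G,g)=G^{-1}g$, set to 0 when $G$ is singular. The LS estimator and its pseudo-true value are

$$\hat\theta=[\hat\alpha^\top,\hat c]^\top=\vartheta(S_T/T),\qquad\theta_*=[\alpha_*^\top,c_*]^\top=\vartheta(\bar S).$$

We write $\phi_*=\alpha_*^\top q$, $\hat\Gamma=\mathbf 1^\top\hat\alpha$ and $\Gamma_*=\mathbf 1^\top\alpha_*$. The derivative of $\vartheta$ at $\bar S$ is $\mathcal L(G,g)=G_*^{-1}(g-G\theta_*)$. Finally, $\Sigma$ denotes the covariance in the CLT $\sqrt T(\hat\theta-\theta_*)\Rightarrow\mathcal N(0,\Sigma)$ of [1].

### 3.2 Key Lemmas

From now on,
$$v\to\infty,\qquad v\le\sqrt T,\qquad d=\max(\sqrt{Tv},\,v^2).$$
The following lemmas are proved in Appendix A.

**Lemma 1 (Concentration).** There are $s_0,C>0$ with the following property. If adding an event at $t$ changes an integrable functional $\mathcal F(N)$ by at most $f(t)\le1$, then $\log\mathrm Ee^{s(\mathcal F-\mathrm E\mathcal F)}\le Cs^2\|f\|_1$ for $|s|\le s_0$.

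Local activity is measured by the envelope
$$W(t)=1+\int_{\mathbb R}w(t-u)dN_u .$$
It satisfies $W(t)\le2^rW(s)$ for $|t-s|\le1$. Since $w\star w\le Cw$, each of $|\xi(t)|$, $\lambda_0(t)$ and $\int w(t-u)|dM_u|$ is at most $CW(t)$. Let $W_{(1)}\ge\dots\ge W_{(K)}$ be the values of $W$ at the integers in $[-T,2T]$.

**Lemma 2 (Few large values).** For each $L>0$, outside an event of probability at most $e^{-Lv}$,

$$W_{(1)}+\dots+W_{(j)}\le C\big(j\log(eK/j)+Lv\big)\quad\text{for all }j\le K.\tag{3.1}$$

When (3.1) holds, for all $R,\varrho>0$,

$$\int_0^T(W\wedge\varrho)^2\,W\,1_{W\ge R}\,dt\le CT/R+C_L\min\{\varrho^2v\log T,\ \varrho v^2\}.\tag{3.2}$$

**Lemma 3 (Martingale representation).** There are stationary processes $H(t)=h_0+h\star dN_t$ and $U(t)$, with $|h|\le Cw$ and $|U|\le CW^2$, such that almost surely, for all $s<t$,

$$S^\circ((s,t])-(t-s)\bar S=\int_{(s,t]}H\,dM+U(s)-U(t).\tag{3.3}$$

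Moreover, for $A\ge0$ and $B\subset(A,T]$,

$$|S(B)-S^\circ(B)|\le C(1+A)^{1-r}W_{(1)}^2.\tag{3.4}$$

Put $\Xi=\mathrm E[HH^\top\lambda_0]$. Lemma 3 and the martingale CLT show that $\Sigma=\mathcal L\Xi\mathcal L^\top$. Define

$$H^0=H1_{|H|\le\log T},\qquad H^\delta=H1_{\log T<|H|\le\delta d/v},\qquad Y_T=\frac1{\sqrt{Tv}}\int_0^TH^0dM .$$

**Lemma 4 (The Gaussian part).**

(a) $V_T=T^{-1}\int_0^TH^0H^{0\top}\lambda_0\,dt\to\Xi$ superexponentially.

(b) $Y_T$ satisfies an LDP with speed $v$ and rate $\mathcal G_\Xi$.

(c) For $L>0$, $\delta\in(0,1)$ and large $T$, $\ \Pr[\,|\int_0^TH^\delta dM|>C_L\sqrt\delta\,d]\le Ce^{-Lv}$.

## 4 Deviations at All Scales

### 4.1 Bursts

A burst of about $v$ events has probability $e^{-\Theta(v)}$ and changes $S_T$ by about $v^2$. A Gaussian fluctuation of the same probability changes $S_T$ by about $\sqrt{Tv}$. The two effects balance at $v=T^{1/3}$. The following definition makes this comparison exact.

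**Definition 1.** A *burst* is a pair $b=(n,D)$, where $0\le n\in L^1(\mathbb R)$ and $D$ is $\mathbb R$ (*interior*), $(0,\infty)$ (*initial*) or $(-\infty,0]$ (*terminal*). Its *cost* is

$$I(b)=I(n)=\int_{\mathbb R}\Big(n\log\frac n{\phi_0\star n}-n+\phi_0\star n\Big)dt .$$

With $y=[(q\star(n1_D))^\top,0]^\top$, its effects on the normal equations and on the estimate are

$$Q(b)=\Big(\int_Dyy^\top dt,\int_Dy\,n\,dt\Big),\qquad\Psi(b)=\mathcal LQ(b)=G_*^{-1}\int_Dy\,(n-\theta_*^\top y)\,dt .$$

A *family* is a finite or countable collection of bursts with at most one initial and at most one terminal member. Taking the infimum over families, set

$$\mathcal B_Q(z)=\inf\Big\{\sum I(b_i):\sum Q(b_i)=z\Big\},$$

and define $\mathcal B_\Psi$ likewise.

The set $D$ is the part of the burst that lies in the observation window. Under $n\mapsto an$, the cost is multiplied by $a$ and the effects by $a^2$. The log-sum inequality gives

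$$I(n)\ge\iota\|n\|_1,\quad\iota=\Gamma-1-\log\Gamma>0,\qquad\text{hence}\quad|Q(b)|\le CI(b)^2.\tag{4.1}$$

Any integrable profile on $(-\infty,0]$ has a *free continuation*, obtained by solving $n=\phi_0\star n$ on $(0,\infty)$. It is integrable and adds no cost.

### 4.2 Extracting and Planting Bursts

We distinguish three regimes:

- **(G)** $v^3/T\to0$;
- **(C)** $v=T^{1/3}$;
- **(B)** $v^3/T\to\infty$.

Put $\varkappa=1$ in (C) and $\varkappa=0$ in (B). Let

$$Z_T=(S_T-T\bar S)/d,\qquad X_T=\sup_{0\le t\le T-1}N((t,t+1]).$$

The next two lemmas are proved in Appendix B.

**Lemma 5 (Structure of rare records).** In regime (C) or (B), let $0<L<L'$. Suppose events $E_T$ satisfy $\Pr[E_T]\ge e^{-Lv}$ along a sequence $T\to\infty$. Then there are a subsequence, outcomes $\omega_T\in E_T$, a vector $Y$ and a family $b_i=(n_i,D_i)$ such that, along these outcomes,

$$Y_T\to Y,\qquad Z_T\to\varkappa Y+\sum Q(b_i),\qquad\mathcal G_\Xi(Y)+\sum I(b_i)\le L'.$$

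Also, $\limsup X_T/v\le\sup_i\|n_i\|_1$. If $X_T/v\to0$, then every $Q(b_i)$ is zero.

**Lemma 6 (Planting).** Let $I(n)<\infty$. Let $N^v$ be the finite Hawkes process on $\mathbb R$ with kernel $\phi_0$ and immigration rate $\eta(t)=\min(c_0,vn(t))$. Then $\|\eta\|_1=o(v)$, and there are weak neighbourhoods $O_v$ shrinking to $n\,dt$ such that
$$\Pr[N^v/v\in O_v]\ge e^{-v(I(n)+o(1))}.$$

### 4.3 Main Result I: The Deviation Principle

Write $(f\,\square\,g)(z)=\inf_{z'}\{f(z-z')+g(z')\}$.

**Theorem 1.** Under A1–A3, $Z_T$ satisfies an LDP with speed $v$. If $v=o(\sqrt T)$, so does $(T/d)(\hat\theta-\theta_*)$. The rates are as follows.

| Regime | Error scale $d/T$ | Rate for $Z_T$ | Rate for the estimator |
|---|---|---|---|
| (G) | $\ll T^{-1/3}$ | $\mathcal G_\Xi$ | $\mathcal G_\Sigma$ |
| (C) | $T^{-1/3}$ | $\mathcal G_\Xi\,\square\,\mathcal B_Q$ | $\mathcal G_\Sigma\,\square\,\mathcal B_\Psi$ |
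| (B) | $\gg T^{-1/3}$ | $\mathcal B_Q$ | $\mathcal B_\Psi$ |

*Proof.* **Regime (G).** On (3.1), $W_{(1)}\le C_L(\log T+v)$. Thus $\sup_{[0,T]}|H|=o(d/v)$ and $W_{(1)}^2=o(d)$. In particular, $H=H^0+H^\delta$ on $[0,T]$ for large $T$. By Lemmas 3 and 4(c), $Z_T-Y_T\to0$ superexponentially. Lemma 4(b) gives the LDP.

In the other two regimes $d=v^2$. Let $J$ be the stated rate for $Z_T$.

**Upper bound.** For a closed set $A$, apply Lemma 5 to $E_T=\{Z_T\in A\}$. If $\Pr[E_T]\ge e^{-Lv}$ along a sequence, then $\inf_AJ\le L'$ for every $L'>L$.

**Lower bound.** By (4.1), it suffices to treat neighbourhoods of $z=\varkappa Y+\sum_{i=1}^mQ(b_i)$, with $m$ finite and all costs finite. Fix $\epsilon>0$ and set
$$\mathcal A_T=\{|Z_T-\varkappa Y|\le\epsilon,\ X_T\le\epsilon v\}.$$

By Lemma 4(b), there are $\epsilon_T\to0$ with $\Pr[|Y_T-Y|<\epsilon_T]\ge e^{-v(\mathcal G_\Xi(Y)+o(1))}$. Suppose that the part of this event outside $\mathcal A_T$ has probability at least $e^{-v(\mathcal G_\Xi(Y)+\zeta)}$ along a sequence. Lemma 5 then gives outcomes outside $\mathcal A_T$ whose bursts have total cost at most $2\zeta$. For small $\zeta>0$, this contradicts (4.1) and the bound on $X_T$. Hence

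$$\Pr[\mathcal A_T]\ge e^{-v(\mathcal G_\Xi(Y)+o(1))}.\tag{4.2}$$

Form $N'$ by adding to $N$ independent processes from Lemma 6, one for each $b_i$. Shift the $i$th by $0$, $T$ or $iT/(m+1)$, according as $b_i$ is initial, terminal or interior. Suppose that $N\in\mathcal A_T$ and that each added process, divided by $v$, lies in its $O_v$ before shifting.

The statistic $S_T$ is a quadratic polynomial in the observed measure, with pair kernel bounded by $Cw(t-u)$. The new terms are as follows.

- Pairs between $N$ and added points contribute $O(\epsilon v^2)$.
- Linear terms contribute $O(v)$.
- Pairs from different added processes contribute $o(v^2)$, by tightness.
- Pairs within the $i$th process contribute $v^2(Q(b_i)+o(1))$. Indeed, the shifted pair kernel is bounded and converges locally uniformly to the kernel of $Q(b_i)$, which is continuous almost everywhere.

With (4.2), this shows that $|Z_T(N')-z|\le C\epsilon$ with probability at least $\exp(-v[\mathcal G_\Xi(Y)+\sum I(b_i)+o(1)])$.

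The process $N'$ is a cluster process with immigration rate $c_0+\eta$, where $\eta\le mc_0$ and $\|\eta\|_1=o(v)$. The density $\mathcal D$ of its Poisson process of clusters relative to that of $N$ satisfies, for every $p>1$,

$$\mathrm E\mathcal D^p=\exp\int c_0\big[(1+\eta/c_0)^p-1-p\eta/c_0\big]dt=e^{o(v)} .$$

Hölder's inequality gives $\Pr[N'\in\cdot\,]\le\Pr[N\in\cdot\,]^{1-1/p}e^{o(v)}$. Letting $p\to\infty$ proves the lower bound.

**Level sets.** They are bounded by (4.1). Suppose $z_k\to z$ and $J(z_k)<L$. The lower bound gives $\Pr[|Z_T-z|<\epsilon_T]\ge e^{-Lv}$ for some $\epsilon_T\to0$. Lemma 5 then gives $J(z)\le L$. So the level sets are closed.

**The estimator.** If $v=o(\sqrt T)$, then $d/T\to0$. On bounded sets of $Z_T$ we have $(T/d)(\hat\theta-\theta_*)=\mathcal LZ_T+O(d/T)$. Exponential equivalence and contraction finish the proof. ∎

## 5 Tails of the Estimator

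### 5.1 Main Result II: The Exact Gaussian Range

For $u\in\mathbb R^{P+1}$ define

$$\sigma_u^2=u^\top\Sigma u,\qquad\gamma_u=\sup\{u^\top\Psi(b):I(b)\le1\}.$$

By (4.1), $0\le\gamma_u<\infty$.

**Theorem 2.** Assume A1–A3. In (a) and (b), suppose that $\sigma_u,\gamma_u>0$.

(a) Formula (1.1) holds for every $\epsilon=\epsilon_T\to0$ with $\sqrt T\epsilon_T\to\infty$.

(b) For $x>0$, let $E_T=\{u^\top(\hat\theta-\theta_*)\ge xT^{-1/3}\}$, and put
$$x_u=\tfrac32(\sigma_u^4/\gamma_u)^{1/3}.$$
The Gaussian prediction $-\log\Pr[E_T]\sim T^{1/3}x^2/(2\sigma_u^2)$ holds if and only if $x\le x_u$. Moreover:

- If $x<x_u$, then $\Pr[X_T>\delta T^{1/3}\mid E_T]\to0$ for every $\delta>0$.
- If $x>x_u$, then $\Pr[X_T>\delta T^{1/3}\mid E_T]\to1$ for some $\delta>0$.

(c) Unless $u$ is a multiple of $[\Lambda\mathbf 1^\top,1]^\top$, at least one of $\gamma_u,\gamma_{-u}$ is positive. If $\Gamma_*<1$, then $\gamma_u>0$ for $u=[\mathbf 1^\top,0]^\top$, which corresponds to overestimating the branching ratio.

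*Proof.* (a) Every family satisfies
$$\sum u^\top\Psi(b_i)\le\gamma_u\sum I(b_i)^2\le\gamma_u\Big(\sum I(b_i)\Big)^2,$$
and a single scaled burst comes arbitrarily close to equality. The least cost of a burst contribution of at least $z$ is therefore $\sqrt{z/\gamma_u}$.

By passing to subsequences, assume that $T^{1/3}\epsilon_T$ tends to 0, to a positive number, or to infinity. Apply Theorem 1 with $v=T\epsilon_T^2$, $v=T^{1/3}$ or $v=\sqrt{T\epsilon_T}$, respectively. The half-space rates are continuous in the threshold, so the two bounds agree. In each case they match the right side of (1.1).

(b) The minimum of $(x-z)^2/(2\sigma_u^2)+\sqrt{z/\gamma_u}$ is attained at $z=0$ exactly when
$$2x\le z+2\sigma_u^2/\sqrt{\gamma_uz}\quad\text{for all }z>0 .$$
The right side has minimum $2x_u$, attained at $z=\frac23x_u$. This proves the first claim.

Let $x<x_u$, and suppose that the conditional probability does not tend to 0. Apply Lemma 5 to $E_T\cap\{X_T>\delta v\}$. For every $\zeta>0$ it gives a total burst cost $s\ge\iota\delta$ with
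$$\frac{(x-\gamma_us^2)_+^2}{2\sigma_u^2}+s\le\frac{x^2}{2\sigma_u^2}+\zeta .$$
This is impossible for small $\zeta$, because $s=0$ is the unique minimiser of the left side.

Let $x>x_u$, and suppose that no $\delta$ works. Then, along a sequence, there are $\delta_T\to0$ with $\Pr[X_T\le\delta_Tv\mid E_T]\ge e^{-o(v)}$. Lemma 5 applied to $E_T\cap\{X_T\le\delta_Tv\}$ gives $Q(b_i)=0$ for all $i$. The exponent of $E_T$ is then at least $x^2/(2\sigma_u^2)$, contradicting (a).

(c) For $s>0$, let $b_s$ be the terminal burst with $n(t)=e^{st}$ for $t\le0$, continued freely. Its cost is finite because $\bar\phi_0(s)>0$. With $p(s)=[\bar q(s)^\top,0]^\top$,

$$Q(b_s)=\frac{(pp^\top,\,p)}{2s},\qquad u^\top\Psi(b_s)=\frac{u^\top G_*^{-1}p(s)\,(1-\bar\phi_*(s))}{2s}.\tag{5.1}$$

By analyticity and A2, the last expression vanishes identically only if $G_*^{-1}u$ is a multiple of the last unit vector. This means that $u$ is a multiple of $[\Lambda\mathbf 1^\top,1]^\top$. For $u=[\mathbf 1^\top,0]^\top=p(0)$, the numerator tends to $u^\top G_*^{-1}u\,(1-\Gamma_*)>0$ as $s\downarrow0$. ∎

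The Gaussian range thus ends at $\frac32(\sigma_u/\gamma_u)^{1/3}T^{1/6}$ standard errors. The transition is discontinuous: the burst's share of the error in (1.1) jumps from zero to two thirds. If $\gamma_u=0<\sigma_u$, the same proof gives the Gaussian exponent for every $x$.

### 5.2 Main Result III: Errors of Fixed Size

**Theorem 3.** Under A1–A3, $\hat\theta$ satisfies an LDP with speed $\sqrt T$ and rate

$$J(\theta)=\inf\{\mathcal B_Q(z):\vartheta(\bar S+z)=\theta\}.$$

For every $\epsilon>0$ there are $0<c_1\le c_2<\infty$ such that, for large $T$,

$$e^{-c_2\sqrt T}\le\Pr[|\hat\theta-\theta_*|>\epsilon]\le e^{-c_1\sqrt T}.$$

*Proof.* For $v=\sqrt T$ we have $\hat\theta=\vartheta(\bar S+Z_T)$. Bursts add positive semidefinite matrices to $G_*$. So $\vartheta$ is continuous at $\bar S+z$ whenever $\mathcal B_Q(z)<\infty$, and contraction applies. By (4.1), $J$ vanishes only at $\theta_*$, which gives $c_1$.

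Scaling $b_s$ in (5.1) shows that $J$ is finite at $\theta=(G_*+kpp^\top)^{-1}(g_*+kp)$ for all $k>0$. As $k\to\infty$, $p^\top\theta\to1$. Since $p(s)\to0$ as $s\to\infty$, the set $\{J<\infty\}$ is unbounded. This gives $c_2$. ∎

Under correct specification the heavy tails can be removed without losing the closed form. We use the analogue of the weights of Wei and Winnicki [22].

**Proposition 4.** Assume A1–A3 and $\phi_0=\alpha_*^\top q$. Let $\pi=\tilde\xi/(\mathbf 1^\top\tilde\xi)$ and
$$\check\theta=\vartheta\Big(\int_0^T\pi\tilde\xi^\top dt,\int_0^T\pi\,dN\Big).$$
There is $c>0$ such that $\Pr[|\check\theta-\theta_*|>\epsilon]\le Ce^{-cT\epsilon^2}$ for all $\epsilon\in(0,1]$ and large $T$.

*Proof.* The map $x\mapsto xx^\top/(\mathbf 1^\top x)$ is Lipschitz on the positive orthant. The mean of $T^{-1}\int_0^T\pi\tilde\xi^\top dt$ tends to a positive definite matrix. By Lemma 1, outside probability $Ce^{-cT}$, the weighted Gram matrix has least eigenvalue at least $cT$, and $\int_0^T\lambda_0\,dt\le CT$. On that event,

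$$cT|\check\theta-\theta_*|\le\Big|\int_0^T\pi\,dM\Big|+\int_0^T|\theta_*^\top(\xi-\tilde\xi)|\,dt\le\Big|\int_0^T\pi\,dM\Big|+CW(0).$$

Since $|\pi|\le1$, (F2) bounds the first term. Lemma 1 bounds the second. ∎

## 6 The Exponential Kernel

### 6.1 Main Result IV: Explicit Constants

Let $P=1$, $q(t)=\beta e^{-\beta t}$, $\phi_0=\Gamma q$ and $u=[1,0]^\top$. Put $k(p)=p-\Gamma(e^p-1)$. For $x\ge\Gamma$, let $p_x$ be the largest root of $\Gamma(e^p-1)=xp$, and define

$$\Omega(x)=\frac{p_x^2}2+\frac1{1-x}\int_{p_x}^{p_1}k(p)\,dp\quad(x\ne1),\qquad\Omega(1)=\frac{p_1^2}2 .$$

**Theorem 5.** In this model the following hold.

(a) The constants in Theorem 2 are
$$\sigma_u^2=\frac{2(1-\Gamma)}\beta+\frac{2\Gamma(2+\Gamma)}{3\Lambda},\qquad\gamma_u=\frac{(1-\Gamma)^2}{\Lambda p_1(p_1-2+2\Gamma)},\qquad\gamma_{-u}=0 .$$

(b) For $x>\Gamma$,
$$\lim_{T\to\infty}\frac{\log\Pr[\hat\Gamma\ge x]}{\sqrt{\Lambda T}}=-\sqrt{\frac{2(x-\Gamma)\Omega(x)}{1-\Gamma}} .$$
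In particular, LS returns an unstable model with probability
$$\Pr[\hat\Gamma\ge1]=e^{-(p_1+o(1))\sqrt{\Lambda T}}.$$
For $x<\Gamma$, $\ T^{-1/2}\log\Pr[\hat\Gamma\le x]\to-\infty$.

(c) Let $\Sigma_{CRB}=\mathrm E[\xi\xi^\top/\lambda_0]^{-1}$ be the Cramér–Rao bound. Then
$$\frac{\sigma_u^2}{u^\top\Sigma_{CRB}u}\le\frac{7+2\Gamma}3<3,$$
and the supremum of this ratio over $(c_0,\beta,\Gamma)$ is 3.

The proof is in Appendix C. Rong and Nair [1] assess LS by comparing its covariance with $\Sigma_{CRB}$. By that measure, the branching ratio in this model never loses more than a factor of 3. The comparison cannot detect the loss in the tails, where the exponent is of order $\sqrt T$ although order $T$ is attainable.

### 6.2 An Example

Take $\Gamma=0.7$, $c_0=1$ and $\beta=5$. Then $p_1\approx0.675$, $\sigma_u^2=0.498$ and $\gamma_u\approx0.530$. The upper tail of $\hat\Gamma$ leaves the Gaussian range at about $1.65\,T^{1/6}$ standard errors. The exponent of an unstable fit is about $1.23\sqrt T$. These figures are logarithmic asymptotics and do not include prefactors.

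## 7 Conclusions and Future Work

We have found the logarithmic tail asymptotics of prescribed-basis LS at every scale from the CLT to errors of fixed size. The CLT covariance governs errors below order $T^{-1/3}$. Beyond a critical multiple of that order, bursts take over in every direction they can reach.

Three problems remain. In directions with $\gamma_u=0$, we have not found the true speed beyond the scale $T^{-1/3}$. Kernels with infinite mean fall outside A3. For Hawkes networks, the optimal burst must also choose its route through the nodes.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** $N$ is a Poisson process of clusters $\mathcal C$ with immigration rate $c_0$ [23]. The size $|\mathcal C|$ is the total progeny of a subcritical Poisson branching process, so it has an exponential moment. A cluster added at $t$ changes $\mathcal F$ by at most
$$h=\sum_{u\in\mathcal C}f(t+u)\le|\mathcal C|,\qquad\text{and}\quad\int h\,dt=|\mathcal C|\,\|f\|_1 .$$
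So (F3) gives the bound $c_0s^2\|f\|_1\mathrm E[|\mathcal C|^2e^{s_0|\mathcal C|}]$. ∎

**Proof of Lemma 2.** For a set $\mathcal S$ of $j$ integers, the function $\sum_{k\in\mathcal S}w(k-\cdot)$ is bounded by $C$ and has integral $Cj$. Lemma 1 gives
$$\Pr\Big[\sum_{k\in\mathcal S}W(k)>x\Big]\le e^{Cj-x/C}.$$
There are at most $(eK/j)^j$ such sets. With a large enough constant, (3.1) therefore fails at a given $j$ with probability at most $e^{-j-Lv}$. Now sum over $j$.

By (3.1), each $j$ satisfies $W_{(j)}\le C\log(eK/j)$ or $W_{(j)}\le C_Lv/j$. Indices of the first kind contribute at most $CR^{-1}\sum_j\log^4(eK/j)\le CT/R$ to (3.2). For the second kind, bound the integrand by $\varrho^2W$ or by $\varrho W^2$, and sum. ∎

**Proof of Lemma 3.** Kernels bounded by a multiple of $w^2$ are closed under convolution. The resolvent $\psi=\sum_{j\ge1}\phi_0^{\star j}$ is such a kernel, because
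$$\phi_0^{\star j}(t)\le j\Gamma^{j-1}\sup_{u\ge t/j}\phi_0(u)\le Cj^{1+2r}\Gamma^{j-1}w(t)^2 .$$

For a kernel $|a|\le Cw$, the following integrals converge absolutely on almost every path:

$$a\star dM=(a-a\star\phi_0)\star dN-c_0\textstyle\int a.\tag{A.1}$$

Taking $a=k+k\star\psi$ with $k=q_j$ or $k=\phi_0$ shows that $\lambda_0$ and each entry of $\xi$ have the form constant $+\,a\star dM$, with $|a|\le Cw^2$. Also $\int\xi\,dN=\int\xi\,dM+\int\xi\lambda_0dt$. It thus suffices to represent the time integrals of $a\star dM$ and of $(a_1\star dM)(a_2\star dM)$.

For the linear term, put $a^+(x)=\int_x^\infty a$, so that $|a^+|\le Cw$. Put $U_1(t)=\int_{(-\infty,t]}a^+(t-u)dM_u$. Fubini's theorem gives
$$\int_s^ta\star dM_\tau\,d\tau=a^+(0)M((s,t])+U_1(s)-U_1(t).$$

For the quadratic term, put $\rho(x,x')=\int_0^\infty a_1(x+z)a_2(x'+z)dz$. Since $w(x+z)^2\le w(x)w(z)$ for $x,z\ge0$, we have $|\rho(x,x')|\le Cw(x)w(x')$. With $m=\max(u,u')$,

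$$\int_s^ta_1(\tau-u)a_2(\tau-u')d\tau=\rho(s-u,s-u')1_{m\le s}+\rho(m-u,m-u')1_{s<m\le t}-\rho(t-u,t-u')1_{m\le t}.$$

Integrate against $dM_udM_{u'}$. The outer terms give $U_2(s)-U_2(t)$ with $|U_2|\le CW^2$. The middle term gives

$$\int_{(s,t]}\big([\rho(\cdot,0)+\rho(0,\cdot)]\star dM\big)\,dM+\rho(0,0)N((s,t]).$$

By (A.1), the integrand has the form required of $H$. The count equals $M((s,t])+\int_s^t\lambda_0$, which the linear case covers. Taking expectations identifies the constant drift as $\bar S$. This proves (3.3).

Finally, $|\xi(t)-\tilde\xi(t)|\le Cw(t)W(0)$ for $t>0$. Summing over unit intervals gives (3.4). ∎

**Proof of Lemma 4.** (a) Multiply $(x,l)\mapsto xx^\top l$ by a compactly supported Lipschitz cutoff, with values in $[0,1]$ and equal to 1 on $|x|+|l|\le R$. Call the product $F_R$. By Lemma 1, a fixed deviation of $T^{-1}\int_0^TF_R(H,\lambda_0)dt$ from its mean has probability at most $Ce^{-cT}$. That mean tends to $\Xi$ as $R\to\infty$.

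On (3.1), inequality (3.2) with $\varrho=\log T$ shows that this average differs from $V_T$ by at most $C/R+C_Lv\log^3T/T$ for large $T$. Since $R$ and $L$ are arbitrary, (a) follows.

(b) Stop the integral defining $Y_T$ when $\int|H^0|^2\lambda_0\,dt$ reaches $T(1+\operatorname{tr}\Xi)$. By (a), the resulting $Y_T'$ equals $Y_T$ outside a negligible event.

Apply (F1) to the stopped integrand $F=\sqrt{v/T}\,y^\top H^0$, which tends to 0 uniformly. The resulting variable is
$$\mathcal E_y=\exp(vy^\top Y_T'-A_y),\qquad A_y=\int(e^F-1-F)\lambda_0dt\in[0,C_yv].$$
The bound $\mathcal E_y^2\le\mathcal E_{2y}e^{C_{2y}v}$ holds at all times. So the local martingale is bounded in $L^2$, and $\mathrm E\mathcal E_y=1$.

By (a), $A_y/v\to\frac12y^\top\Xi y$ superexponentially. Applying Cauchy–Schwarz on the exceptional event gives
$$v^{-1}\log\mathrm Ee^{vy^\top Y_T'}=v^{-1}\log\mathrm E[\mathcal E_ye^{A_y}]\to\tfrac12y^\top\Xi y .$$
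The Gärtner–Ellis theorem now applies.

(c) On (3.1), inequality (3.2) with $R=(\log T)/C$ and $\varrho=\delta d/v$ gives
$$\int_0^T|H^\delta|^2\lambda_0\,dt\le CT/\log T+C_L\delta dv .$$
Both $T$ and $dv$ are at most $d^2/v$. So the right side is at most $C_L\delta d^2/v$ for large $T$. Apply (F2) to each coordinate with $x=Lv$. ∎

## Appendix B: Proofs for Section 4

**Proof of Lemma 5.** The proof has four stages.

**[Stage 1] Choosing the outcomes.** Fix a countable subset of $C_c(\mathbb R)$ that approximates every member uniformly, with supports in a common compact set. Consider the following countably many conditions.

1. Inequality (3.1), with $L'$ in place of $L$.
2. For each $\delta=1/2,1/3,\dots$: $\ |V_T-\Xi|\le\delta$ and $|\int_0^TH^\delta dM|\le C_{L'}\sqrt\delta v^2$.
3. For each rational $y$ and each finite list $f_1,\dots,f_m$ from the countable set: for all $\tau_1,\dots,\tau_m\in\{0,1,\dots,\lfloor T\rfloor,T\}$,
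$$\int F\,dN-\int(e^F-1)\lambda_0dt\le L'v,\qquad F=\sum_if_i(\cdot-\tau_i)+\sqrt{v/T}\,y^\top H^01_{(0,T]}.\tag{B.1}$$

Each condition fails with probability $o(e^{-Lv})$. For the first two, use Lemmas 2 and 4. For the third, (F1) gives the bound $(T+2)^me^{-L'v}$, and $v\gg\log T$.

A diagonal argument gives outcomes $\omega_T\in E_T$ that satisfy Lemma 3 and meet each condition for all large $T$. The rest of the proof is deterministic. Condition (B.1) with $m=0$ bounds $Y_T$, so we may assume $Y_T\to Y$.

**[Stage 2] Extracting the profiles.** List the integers in $[0,T]$ as $k_1,k_2,\dots$, in decreasing order of $W$. Pass to a subsequence along which the distance between any two members of the list $0,T,k_1,k_2,\dots$ is bounded or tends to infinity.

Keep the first member of each class of points at bounded distance. Call these $\tau_1=0,\tau_2=T,\tau_3,\dots$. Set $D_1=(0,\infty)$, $D_2=(-\infty,0]$, and $D_i=\mathbb R$ for $i\ge3$.

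Let $\mu_{i,T}=N(\tau_i+\cdot)/v$. By (3.1), $\int w\,d\mu_{i,T}\le C$. Also $\limsup\mu_{i,T}([-A,A])\le C$, with $C$ independent of $A$. Along a further subsequence, each $\mu_{i,T}$ converges vaguely to a finite measure $n_i$. Because $\int w\,d\mu_{i,T}$ is bounded, the convergence extends to continuous test functions of order $w^2$.

**[Stage 3] Bounding the cost.** Use these centres in (B.1). The supports of the shifted $f_i$ are eventually disjoint. Write $F=f+g$ for the two parts of $F$. The cross term $\int(e^f-1)(e^g-1)\lambda_0dt$ is $o(v)$, since $g\to0$ uniformly and $\lambda_0\le Cv$ on the support of $f$.

The function $u\mapsto\int(e^{f_i(t)}-1)\phi_0(t-u)dt$ is continuous and of order $w^2$. Dividing (B.1) by $v$ therefore gives, in the limit,

$$y^\top Y-\tfrac12y^\top\Xi y+\sum_{i\le m}\Big[\int f_i\,dn_i-\int(e^{f_i}-1)(\phi_0\star n_i)\,dt\Big]\le L'.$$

Take suprema and use (F4). Each $n_i$ has a density, and $\mathcal G_\Xi(Y)+\sum I(n_i)\le L'$.

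**[Stage 4] Identifying the limit.** Fix $\delta$. For $i\le m$, let $B_i=(\tau_i-A,\tau_i+A]\cap(0,T]$, and let $B$ be the rest of $(0,T]$. We have $W_{(j)}\le C\log T+Cv/j$. So once $m$ and $A$ are large enough, $W\le\delta v$ and $|H|\le\delta v$ on the closure of $B$ for large $T$. If there are only finitely many centres, we take all of them.

Apply (3.3) on each interval of $B$, where $H=H^0+H^\delta$. By (3.1), the sum of $W$ over any fixed number of distinct sites is eventually at most $Cv$, with $C$ independent of that number. This has two consequences.

- The terms $U$ at the endpoints total at most $C\delta v\sum W\le C\delta v^2$.
- Extending $\int_B(H^0+H^\delta)dM$ to $(0,T]$ changes it by at most $\delta v\int_{\cup B_i}|dM|\le C\delta v^2$.

Together with condition 2 and (3.4), these bounds give

$$\limsup\big|v^{-2}(S(B)-T\bar S)-\varkappa Y\big|\le C(\sqrt\delta+A^{1-r}).\tag{B.2}$$

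On $B_i$, events earlier than $\tau_i-A'$ contribute at most $C_Aw(A')v$ to the regressor. Without them, the quadratic part of $v^{-2}S(B_i)$ is the integral against $\mu_{i,T}\otimes\mu_{i,T}$ of a bounded, compactly supported kernel that is continuous almost everywhere. The other entries are $O(1/v)$.

Since $n_i$ has a density, we may let $T\to\infty$ and then $A'\to\infty$. It follows that $v^{-2}S(B_i)$ converges to $Q(b_i)$ with its outer integrals restricted to $[-A,A]$. Combine this with (B.2), and let $A\to\infty$, $m\to\infty$ and $\delta\to0$, in that order. This gives $Z_T\to\varkappa Y+\sum Q(b_i)$.

Finally, a unit interval either starts in $B$, and then holds at most $2^r\delta v$ events, or lies within distance $A+1$ of one of the $m$ centres. Hence $\limsup X_T/v\le\sup_i\|n_i\|_1$. If $X_T/v\to0$, then $n_i1_{D_i}=0$, so $Q(b_i)=0$. ∎

**Proof of Lemma 6.** Dominated convergence gives $\|\eta\|_1=o(v)$. Let $\Pi$ be a Poisson process with intensity $vn$. The likelihoods of $\Pi$ and $N^v$ at a configuration $\{t_1,\dots,t_j\}$ are

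$$e^{-v\|n\|_1}\prod_ivn(t_i)\qquad\text{and}\qquad e^{-\|\eta\|_1-\Gamma j}\prod_i\Big(\eta(t_i)+\sum_{t_l<t_i}\phi_0(t_i-t_l)\Big).$$

By the Mecke formula, the relative entropy of the first law with respect to the second is

$$\mathcal K=v\int n(t)\,\mathrm E\log\frac{vn(t)}{\eta(t)+\phi_0\star d\Pi_t}\,dt-v(1-\Gamma)\|n\|_1+\|\eta\|_1 .$$

Where $vn\le c_0$, the logarithm is nonpositive. Elsewhere, put $X=\phi_0\star d\Pi_t$ and $m=\mathrm EX=v\,\phi_0\star n(t)$. The expectation is then at most
$$\log\frac n{\phi_0\star n}+\mathrm E\log^+\frac m{c_0+X}.$$
Since $\operatorname{Var}X\le\|\phi_0\|_\infty m$, Chebyshev's inequality gives, for $\epsilon\in(0,1)$,

$$\mathrm E\log^+\frac m{c_0+X}\le-\log(1-\epsilon)+\frac{\|\phi_0\|_\infty}{\epsilon^2m}\log^+\frac m{c_0}.$$

The last term is bounded in $m$. It tends to 0 for $n$-almost every $t$, because $I(n)<\infty$ forces $\phi_0\star n>0$ there. Dominated convergence, followed by $\epsilon\to0$, gives $\limsup\mathcal K/v\le I(n)$.

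By the law of large numbers, there are shrinking $O_v$ with $\Pr[\Pi/v\in O_v]\to1$. The entropy inequality
$$\log\Pr[N^v/v\in O_v]\ge-\frac{\mathcal K+\log2}{\Pr[\Pi/v\in O_v]}$$
finishes the proof. ∎

## Appendix C: Proofs for Section 6

By rescaling time we may take $\beta=1$. For a burst, let $y=q\star(n1_D)$, now a scalar, and put $F_x(b)=\int_Dy(n-xy)dt$. On $D$ we have $y'=n-y$, so

$$F_x(b)=\int_D\big(yy'+(1-x)y^2\big)dt.\tag{C.1}$$

**Lemma 7.** For $x\ge\Gamma$, $\ \sup\{F_x(b):I(b)\le1\}=1/(4\Omega(x))$.

*Proof.* The function $k$ is strictly concave, vanishes at $0$ and $p_1$, and is maximal at $p_c=-\log\Gamma$. Also $k(p_x)=(1-x)p_x$. The function $\Omega$ is continuous and positive; for $x>1$, concavity gives $\Omega(x)\ge p_xp_1/2$. By (4.1) the supremum is also continuous in $x$. We may therefore assume $x>\Gamma$ and $x\ne1$.

By (C.1), a positive value for an initial burst is at most the value for the interior burst with the same profile. An interior value is a limit of terminal values of translates. So it suffices to consider $D=(-\infty,0]$.

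For every real $p$, the integrand $\ell$ of $I$ satisfies

$$\ell\ge pn-(e^p-1)\Gamma y=py'+k(p)y,\tag{C.2}$$

with equality when $n=\Gamma e^py$.

Let $y$ attain its maximum over $(-\infty,0]$ at $t_0$, with $y(t_0)>0$. Put
$$p^\circ=\max(p_x,p_c),\qquad\mu=\frac{k(p^\circ)}{(1-x)y(t_0)}>0,\qquad\Phi(p)=\int_{p_1}^p\Big(s-\frac{k(s)}{1-x}\Big)\frac{k'(s)}{1-x}\,ds .$$
Integration by parts gives $\Phi(p_x)=\Omega(x)$.

For $t\le t_0$, choose $p(t)$ between $p_1$ and $p^\circ$ with $k(p)=(1-x)\mu y$. This $p$ is a continuous function of $y$, so (C.2) yields

$$\int_{-\infty}^{t_0}\big[\ell-\mu(yy'+(1-x)y^2)\big]dt\ge\int_{-\infty}^{t_0}(p-\mu y)y'\,dt=\Phi(p^\circ)/\mu .$$

On $(t_0,0]$ there are two cases.

- If $p_x\ge p_c$, choose $p=\mu y\in[0,p_x]$. Concavity gives $k(p)\ge(1-x)p$, so the bracket is nonnegative.
- If $p_x<p_c$, choose $p\in[0,p_c]$ with $k(p)=(1-x)\mu y$. The whole integral is then at least $\Phi(p(0))/\mu$. On $(0,p_c)$, $\Phi'$ has the sign of $p-p_x$, so $\Phi(p(0))\ge\Omega(x)$.

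In both cases $I\ge\mu F_x+\Omega(x)/\mu$. Hence $I^2\ge4\Omega(x)F_x$.

For equality, solve $p'=-k(p)$ on $t\le0$ with $p(0)=p_x$, so that $p(-\infty)=p_1$. Put $y=k(p)/(1-x)$ and $n=\Gamma e^py$, continued freely. Then $y'=n-y$, and (C.2) is an equality. Substituting $dp=-k\,dt$ in (C.1) gives $F_x=\Omega(x)$. Moreover $I=F_x+\Phi(p_x)=2\Omega(x)$. ∎

**Proof of Theorem 5.** The intensity is Markov with generator
$$f\mapsto(c_0-\lambda)f'(\lambda)+\lambda\big(f(\lambda+\Gamma)-f(\lambda)\big).$$
It is at least $c_0$ and has all moments. Put $m=\Gamma^2/(2(1-\Gamma))$. Stationarity, applied to $(\lambda-\Lambda)^2$ and $(\lambda-\Lambda)^3$, gives

$$\operatorname{Var}\lambda_0=m\Lambda,\qquad\mathrm E(\lambda_0-\Lambda)^3=(2m+2\Gamma/3)\,m\Lambda .$$

The regressor thus has variance $R_*=\Lambda/(2(1-\Gamma))$. The correctly specified covariance in [1] becomes

$$\sigma_u^2=\frac{\Gamma^2\,\mathrm E[\lambda_0(\lambda_0-\Lambda)^2]}{(m\Lambda)^2}=\frac{\Gamma^2(\Lambda+2m+2\Gamma/3)}{m\Lambda}.$$

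(a) The last display is the stated variance. Next, $u^\top\Psi=F_\Gamma/R_*$, which is nonnegative by (C.1). So $\gamma_{-u}=0$, and Lemma 7 gives $\gamma_u=1/(4R_*\Omega(\Gamma))$. Since $p_\Gamma=0$, we have $\Omega(\Gamma)=p_1^2/(2(1-\Gamma))-p_1$.

(b) A family moves the estimate of $\Gamma$ to
$$\frac{\Gamma R_*+\sum\int_{D_i}y_in_i}{R_*+\sum\int_{D_i}y_i^2}.$$
This is at least $x$ exactly when $\sum F_x(b_i)\ge(x-\Gamma)R_*$. In particular, it is never below $\Gamma$. For $x>\Gamma$, Lemma 7 shows that the least cost is $2\sqrt{(x-\Gamma)R_*\Omega(x)}$, which is continuous in $x$. Now apply Theorem 3.

(c) Let $h=1/\mathrm E[1/\lambda_0]$. A Schur complement gives $u^\top\Sigma_{CRB}u=\Gamma^2/(\Lambda-h)$. The ratio is therefore

$$\frac{\Lambda-h}m+\Big(2+\frac{2\Gamma}{3m}\Big)\frac{\Lambda-h}\Lambda.\tag{C.3}$$

Since $h\ge c_0$, we have $\Lambda-h\le\Gamma\Lambda$. Stationarity applied to $\log\lambda$, together with $\log(1+z)\ge z-z^2/2$, gives $(c_0-\Gamma^2/2)/h\le1-\Gamma$. This says that $\Lambda-h\le m$. So (C.3) is at most $1+2\Gamma+\frac43(1-\Gamma)=(7+2\Gamma)/3$.

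For sharpness, take $c_0=\Gamma^2/2$, so that $\Lambda=m$, and let $\Gamma\uparrow1$. Stationarity applied to $\lambda^j$ shows by induction that $\mathrm E(\lambda_0/m)^j\to j!$. Hence $\lambda_0/m$ converges in law to a unit exponential variable. Its reciprocal has infinite mean, so Fatou's lemma gives $h/m\to0$. Thus (C.3) tends to 3. ∎
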